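# Horizon-Independent Refill Guarantees for Rollout Control with a Token Bucket

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study rollout control of an undisturbed nonlinear plant whose input updates are paid for from a token bucket of size $b$, which gains $g$ tokens per step and loses $c$ per transmission. Jaumann, Wildhagen and Allgöwer showed that, under standard terminal conditions and for non-integer $c/g$, a small terminal cost eventually keeps at least $b-Ng$ tokens in the bucket, where $N$ is the prediction horizon. They conjectured that the condition on $c/g$ is unnecessary. We prove this when the origin is interior to the plant's terminal region, show that it is false in general, and tighten their bound. If $c/g$ is non-integer or the interior condition holds, we further show that a different, arbitrarily small penalty eventually keeps at least $b-c+g$ tokens in the bucket for every admissible horizon. No controller can guarantee more for this class of plants. Finally, suppose that near the origin the plant is continuously differentiable, the terminal cost is quadratically bounded and no constraint is active. Then a further modification keeps the bucket exactly full after a finite time, without any additional communication link.

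## 1. Introduction

In Networked Control Systems (NCS), control loops share a communication medium, and every input update uses capacity that other clients may need. Event- and self-triggered control reduce the number of updates (Heemels et al., 2012), but the resulting traffic is hard to bound in advance. Rollout control instead optimizes inputs and transmission times over a receding horizon, subject to a traffic specification (TS) (Antunes and Heemels, 2014; Gommans et al., 2017).

The token bucket TS was brought to control by Linsenmayer and Allgöwer (2018) and combined with rollout control by Wildhagen et al. (2019a). It allows a burst of transmissions after a set point change, provided that tokens were saved beforehand. To enforce saving, Jaumann et al. (2019) added a small terminal cost on the bucket level $\beta$. Their main result, Theorem 1 therein, concerns a controller with horizon $N$ that is activated every $M$ steps. If $c/g$ is not an integer, then the plant converges and, for all large $k$ and $j$,

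$$\beta(k)\ge b-Ng,\qquad \beta(jM)\ge b-(N-M)g. \tag{1}$$

They conjectured that the restriction on $c/g$ can be removed. Note that it excludes every bucket with $g=1$, and that the first bound is void for $N\ge b/g$. They obtained convergence of $\beta$ to $b$ only after adding a direct link that is exempt from the TS.

Related work treats time-varying terminal ingredients (Wildhagen and Allgöwer, 2019), general resources (Wildhagen et al., 2019c) and uncertainties (Wildhagen and Allgöwer, 2021). Wildhagen et al. (2021) give an overview that includes token saving. To our knowledge, (1) has remained the best refill guarantee for the network without a direct link.

We strengthen it in three steps. Each step uses the terminal conditions of Jaumann et al. (2019) and increases the bound on the closed-loop cost by an arbitrarily small amount.

1. For the unchanged controller, the condition on $c/g$ may be replaced by the requirement that the origin is interior to the plant's terminal region. Under either condition we obtain a tighter bound than (1) (Theorem 1). If both are dropped, refilling can be impossible (Proposition 1).
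2. The dependence on $N$ is a real defect of that controller (Proposition 2). Under either condition, a new penalty eventually gives $\beta(k)\ge b-c+g$ for every $N\ge M$ (Theorem 2). This level is the best possible for the class of plants considered.
3. For continuously differentiable plants with a quadratically bounded terminal cost and no active constraints near the origin, a modified controller achieves $\beta(k)=b$ for all large $k$, without the direct link (Theorem 3).

Section 2 describes the setup and the penalties. Sections 3 and 4 treat convergence to the upper sector and to the upper rim of the bucket. Section 5 contains examples that show the limits of these results, and Section 6 concludes.

We write $\mathbb I$ for the integers, $\mathbb I_{[a,b]}:=\mathbb I\cap[a,b]$ and $\|v\|_A^2:=v^TAv$. We use the convention $\max\emptyset:=0$.

## 2. Problem Setup and Proposed Mechanism

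### 2.1 Plant and Network

The plant is

$$x_p(k+1)=f_p(x_p(k),u_p(k)),\qquad f_p(0,0)=0,$$

with closed constraint sets $\mathbb X_p\subseteq\mathbb R^n$ and $\mathbb U_p\subseteq\mathbb R^m$ that contain the origin. We take $f_p$ to be continuous. This is also assumed in the convergence theorem of Wildhagen et al. (2019b) on which (1) rests.

At time $k$, the controller either transmits a value $u_c(k)$, in which case $\gamma(k)=1$, or stays idle, in which case $\gamma(k)=0$. The actuator holds the last value it received:

$$u_p(k)=\gamma(k)u_c(k)+(1-\gamma(k))u_s(k),\qquad u_s(k+1)=u_p(k).$$

For integers $1\le g\le c\le b$, the bucket level obeys $\beta(k+1)=\min\{\beta(k)+g-\gamma(k)c,\,b\}$. We mostly use the *deficit* $d:=b-\beta$, which satisfies

$$d(k+1)=\max\{d(k)-g+\gamma(k)c,\,0\}. \tag{2}$$

The overall state is $x=(x_p,u_s,\beta)$ and the overall input is $(u_c,\gamma)\in\mathbb U_p\times\{0,1\}$. An input sequence is *admissible* if it keeps $x$ in $\mathbb X_p\times\mathbb U_p\times\mathbb I_{[0,b]}$. The stage cost is

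$$\ell(k)=\|x_p(k)\|_Q^2+\|u_p(k)\|_R^2,\qquad Q,R>0.$$

Let $q:=\lceil c/g\rceil$. If $\beta(k)\ge c-g$, then one transmission followed by $q-1$ idle steps respects the TS and gives

$$d(k+q)=\max\{d(k)-(qg-c),\,0\}\le d(k). \tag{3}$$

### 2.2 Rollout Control Scheme

Let $f_{p,i}(x_p,u_p)$ be the plant state reached from $x_p$ when $u_p$ is held for $i$ steps. The following terminal conditions are those of Wildhagen et al. (2019a) and Jaumann et al. (2019).

**Assumption 1.** There are a closed set $\mathbb X_{f,p}\subseteq\mathbb X_p$ with $0\in\mathbb X_{f,p}$ and a map $k_p:\mathbb X_{f,p}\to\mathbb U_p$ such that, for $x_p\in\mathbb X_{f,p}$, the state $f_{p,i}(x_p,k_p(x_p))$ lies in $\mathbb X_p$ for $i<q$ and in $\mathbb X_{f,p}$ for $i=q$.

**Assumption 2.** There is a continuous, positive definite $V_{f,p}:\mathbb X_{f,p}\to\mathbb R$ such that, on $\mathbb X_{f,p}$,

$$V_{f,p}(f_{p,q}(x_p,k_p(x_p)))+q\|k_p(x_p)\|_R^2+\sum_{i=0}^{q-1}\|f_{p,i}(x_p,k_p(x_p))\|_Q^2\le V_{f,p}(x_p).$$

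The terminal region is $\mathbb X_f:=\mathbb X_f'\cup\mathbb X_f''$, where

$$\mathbb X_f':=\{0\}\times\{0\}\times\mathbb I_{[0,c-g-1]},\qquad \mathbb X_f'':=\mathbb X_{f,p}\times\mathbb U_p\times\mathbb I_{[c-g,b]}.$$

Fix integers $r\ge1$, $M:=rq$ and $N\ge M$. A *plan* at $x$ is an admissible input sequence of length $N$ that steers $x$ into $\mathbb X_f$. Within a plan, time is counted from its start. Its *plant cost* is

$$J:=\sum_{i=0}^{N-1}\ell(i)+V_{f,p}(x_p(N)).$$

Problem $\mathbb P(x)$ is to minimize $J+\sigma\Phi$ over all plans at $x$. Here $\sigma>0$ is arbitrary, and the *penalty* $\Phi$ depends only on the initial bucket level and on the schedule $\gamma(\cdot)$. At each time $jM$, the controller solves $\mathbb P(x(jM))$ and applies the first $M$ inputs of any minimizer.

A minimizer exists whenever a plan does. Indeed, there are finitely many schedules, and for each one $J$ is continuous and coercive on the closed set of feasible transmitted values.

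### 2.3 Proposed Mechanism

Jaumann et al. (2019) use the terminal penalty

$$\Phi_T:=b^2-\beta(N)^2.$$

This penalty lets the controller spend tokens now and plan to recover them at the end of the horizon. Since the horizon recedes, the recovery may never take place. We therefore also consider

$$\Phi_L:=\max\big\{\,i+d(i)\;:\;i\in\mathbb I_{[0,N]},\ d(i)>0,\ \text{and } (i=N \text{ or } \gamma(i)=1)\big\}. \tag{4}$$

It vanishes exactly when every planned transmission starts from a full bucket and the plan ends with a full bucket. Taking a maximum, instead of a sum over the horizon, ensures that the terminal controller cannot increase the penalty, even when it gains no tokens.

Both penalties take values in $\mathbb I_{[0,\bar\Phi]}$, with $\bar\Phi=b^2$ and $\bar\Phi=N+b$, respectively. For a fixed schedule they are constants. Replacing $\Phi_T$ by $\Phi_L$ therefore changes neither the feasible set nor the continuous subproblems of $\mathbb P$.

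## 3. Convergence of the Bucket Level to the Upper Sector

### 3.1 Preliminaries

Throughout this subsection, Assumptions 1 and 2 hold and $\Phi\in\{\Phi_T,\Phi_L\}$.

**Assumption 3.** At least one of the following holds:

- (a) $c/g\notin\mathbb I$;
- (b) $0\in\operatorname{int}\mathbb X_{f,p}$.

Case (a) is the hypothesis of (1). Case (b) holds for the usual ellipsoidal or polytopic terminal regions around the origin and does not restrict the network.

We continue a plan by discarding its first $M$ inputs and appending $M$ new ones, in one of two ways.

- The *terminal continuation* (Wildhagen et al., 2019a) appends $r$ periods of length $q$. A period that starts in $\mathbb X_f''$ transmits $k_p(x_p)$ at its first step and is idle afterwards. A period that starts in $\mathbb X_f'$ is idle throughout.
- The *idle continuation* appends $M$ idle steps. It need not be a plan, but its penalty is well defined.

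**Lemma 1.** Consider a plan with plant cost $J$ and penalty $\Phi$.

1. Cancelling transmissions does not increase the penalty.
2. The terminal continuation is a plan at $x(M)$. Its plant cost is at most $J-\sum_{i=0}^{M-1}\ell(i)$, and its penalty is at most $\Phi$.
3. If $\Phi>0$, the idle continuation has penalty at most $\Phi-1$. Under Assumption 3(a), so does the terminal continuation.

*Proof.* By (2), cancelling transmissions increases no deficit. It also adds no index to (4). This gives the first claim.

A period that starts in $\mathbb X_f''$ is admissible and ends in $\mathbb X_f''$, by Assumption 1 and (3). By Assumption 2, $V_{f,p}$ decreases over this period by at least the sum of the stage costs. A period that starts in $\mathbb X_f'$ keeps $(x_p,u_s)=(0,0)$, costs nothing and ends in $\mathbb X_f$. This proves feasibility and the cost bound in the second claim.

Let $d_N$ be the final deficit of the original plan. In both continuations, the deficit is at most $d_N$ at every appended transmission and at the final time. If $d_N>0$, the final deficit is strictly smaller than $d_N$ for the idle continuation. The same holds for the terminal continuation under (a), because then $qg>c$ (cf. Jaumann et al., 2019, Lemma 2). Since $\Phi_T$ is an integer-valued, strictly increasing function of the final deficit and vanishes at zero, the claims follow for $\Phi_T$.

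For $\Phi_L$, each term of (4) with index $i<N-M$ in a continuation is a term of the original plan reduced by $M$. If $d_N=0$, there are no other terms. If $d_N>0$, each other term is at most $N+d_N\le\Phi$. It can equal $N+d_N$ only if its index is $N$ and the final deficit is still $d_N$, which we have excluded in the cases of the third claim. ∎

In case (b), we exploit that holding an input is cheap near the origin. For $h\ge1$, let

$$H_h(x_p,u_p):=\sum_{i=0}^{h-1}\big(\|f_{p,i}(x_p,u_p)\|_Q^2+\|u_p\|_R^2\big)+V_{f,p}(f_{p,h}(x_p,u_p))$$

if $f_{p,i}(x_p,u_p)\in\mathbb X_{f,p}$ for all $i\in\mathbb I_{[1,h]}$, and let $H_h(x_p,u_p):=\infty$ otherwise. For $s\ge0$, define

$$\omega(s):=\max\Big\{s,\ \sup\big\{H_h(x_p,u_p):h\in\mathbb I_{[1,N+1]},\ \|x_p\|_Q^2+\|u_p\|_R^2\le s\big\}\Big\},$$

where $(x_p,u_p)$ ranges over $\mathbb X_p\times\mathbb U_p$. The function $\omega$ is nondecreasing. Under Assumption 3(b), continuity of $f_p$ and $V_{f,p}$ gives $\omega(s)\to0$ as $s\to0$.

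Now suppose that $\mathbb P(x(0))$ is feasible. By Lemma 1, so is every $\mathbb P(x(jM))$. Let $J_j$ and $\Phi_j$ belong to the plan chosen at time $jM$, and put $V_j:=J_j+\sigma\Phi_j$. Lemma 1 gives, along the closed loop,

$$V_{j+1}\le V_j-\sum_{k=jM}^{(j+1)M-1}\ell(k). \tag{5}$$

Let $J^0$ be the least plant cost of a plan at $x(0)$. This is the usual bound on the closed-loop cost of the scheme without token saving. Summing (5) yields

$$\sum_{k=0}^\infty\ell(k)\le V_0\le J^0+\sigma\bar\Phi. \tag{6}$$

Since $Q,R>0$, it follows that $x_p(k)\to0$ and $u_s(k)\to0$.

**Lemma 2.** For every $j$, we have $J_j\le\omega(\ell(jM))$. If $\Phi_j>0$, then also $V_{j+1}\le V_j+\omega(J_j)-\sigma$.

*Proof.* In each claim, we may assume that the value of $\omega$ is finite.

Keep the first input of the optimal plan and cancel all later transmissions. The plant state then lies in $\mathbb X_{f,p}$ from step 1 on, and the final bucket level is at least $\min\{(N-1)g,b\}\ge c-g$. The result is thus a plan with plant cost at most $\omega(\ell(jM))$. By Lemma 1, its penalty is at most $\Phi_j$. Optimality gives the first claim.

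The last stage cost of the optimal plan is at most $J_j$. From that stage on, the idle continuation holds the input for $M+1\le N+1$ steps. The plant states that follow therefore lie in $\mathbb X_{f,p}$, and these steps cost at most $\omega(J_j)$, terminal cost included. The final bucket level is at least $\min\{Mg,b\}\ge c$. Hence the idle continuation is a plan with plant cost at most $J_j+\omega(J_j)$. By Lemma 1, its penalty is at most $\Phi_j-1$. ∎

The first estimate resembles the cost controllability bounds used in predictive control without terminal conditions (Grüne, 2009).

**Lemma 3.** Under Assumption 3, there is a $j^*$ such that $\Phi_j=0$ for all $j\ge j^*$. In case (b), the following also holds.

1. One may take $j^*=\lceil V_0/\delta\rceil$ for any $\delta>0$ with $\omega(\omega(\delta))\le\sigma/2$.
2. Suppose that, near the origin, $f_p$ is Lipschitz and $V_{f,p}(x_p)\le a\|x_p\|^2$ for some $a>0$. Then one may take $j^*=O(\log(1/\sigma))$ as $\sigma\to0$, with all other data fixed.

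*Proof.* In case (a), Lemma 1 gives $V_{j+1}\le V_j-\sigma$ whenever $\Phi_j>0$. As $V_j$ is nonnegative and nonincreasing, this happens only finitely often.

In case (b), a suitable $\delta$ exists, and $\delta\le\omega(\delta)\le\sigma/2$. We claim that

$$V_j\ge\sigma\quad\Longrightarrow\quad V_{j+1}\le V_j-\delta. \tag{7}$$

If $\ell(jM)>\delta$, this follows from (5). Otherwise, Lemma 2 gives $J_j\le\omega(\delta)\le\sigma/2$, so $V_j\ge\sigma$ forces $\Phi_j>0$. The second part of Lemma 2 then gives

$$V_{j+1}\le V_j+\omega(\omega(\delta))-\sigma\le V_j-\delta.$$

By (7) and monotonicity, $V_j<\sigma$ for all $j\ge V_0/\delta$. Since $\Phi_j$ is an integer, it vanishes for these $j$.

Under the hypotheses of the last claim, there are $C\ge1$ and $s_0>0$ with $\omega(s)\le Cs$ for $s\le s_0$. Let $\sigma\le s_0$. Then (7) holds with $\delta=\sigma/(2C^2)$.

As long as $V_j\ge2\sigma\bar\Phi$, we have $J_j\ge V_j/2$. Lemma 2 and (6) then give

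$$\ell(jM)\ge\min\Big\{s_0,\frac{V_j}{2C}\Big\}\ge\theta V_j,\qquad\theta:=\min\Big\{\frac{s_0}{J^0+s_0\bar\Phi},\frac1{2C}\Big\}.$$

Thus $V_{j+1}\le(1-\theta)V_j$, where $\theta$ does not depend on $\sigma$. After $O(\log(1/\sigma))$ iterations, $V_j<2\sigma\bar\Phi$. By (7), at most $\lceil4C^2\bar\Phi\rceil$ further iterations give $V_j<\sigma$. ∎

### 3.2 Convergence

We first treat the controller of Jaumann et al. (2019) without any change. Define

$$\Delta:=\max\Big\{\Big\lfloor\frac{Mg}{c}\Big\rfloor(c-g),\ \Big(M-\Big\lceil\frac{Mg}{c}\Big\rceil\Big)g\Big\}.$$

**Theorem 1.** Let Assumptions 1–3 hold, let $\Phi=\Phi_T$, and let $\mathbb P(x(0))$ be feasible. Then $\mathbb P(x(jM))$ is feasible for all $j$, the cost bound (6) holds, and $x_p(k)$ and $u_s(k)$ converge to $0$. With $j^*$ from Lemma 3,

$$\beta(jM)\ge b-(N-M)g,\qquad\beta(k)\ge b-(N-M)g-\Delta \tag{8}$$

for all $j>j^*$ and $k\ge(j^*+1)M$. Moreover, $\Delta\le(M-r)g$, and $\Delta=c-g$ if $r=1$.

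*Proof.* Feasibility, (6) and convergence were shown in Section 3.1.

For $j\ge j^*$, the optimal plan ends with zero deficit. The deficit falls by at most $g$ per step, so $d(jM+i)\le(N-i)g$ for $i\in\mathbb I_{[0,M]}$. Taking $i=M$ gives the first bound in (8).

The deficit also rises by at most $c-g$ per step. For $j>j^*$ and $i\in\mathbb I_{[0,M]}$, it follows that

$$d(jM+i)\le(N-M)g+\min\{i(c-g),\,(M-i)g\}.$$

Use the first entry of the minimum for $i\le\lfloor Mg/c\rfloor$ and the second for $i\ge\lceil Mg/c\rceil$. This gives the second bound.

Since $Mg/c\ge r$, both entries in the definition of $\Delta$ are at most $(M-r)g$. If $r=1$, then $c\le Mg<c+g\le2c$, so the first entry is $c-g$. The second is $c-g$ if $qg=c$, and $(q-2)g<c-g$ otherwise. ∎

Case (b) of Theorem 1 proves the conjecture under the interior condition. In both cases, (8) raises the bound $b-Ng$ by at least $rg$. The penalty $\Phi_L$ removes the dependence on $N$ and $M$ altogether.

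**Theorem 2.** Let Assumptions 1–3 hold, let $\Phi=\Phi_L$, and let $\mathbb P(x(0))$ be feasible. Then $\mathbb P(x(jM))$ is feasible for all $j$, the cost bound (6) holds, and $x_p(k)$ and $u_s(k)$ converge to $0$. With $j^*$ from Lemma 3,

$$\beta(k)\ge b-c+g\qquad\text{for all }k\ge j^*M+N.$$

From that time on, every transmission starts from a full bucket, and the bucket is full at least once in any $q$ consecutive steps.

*Proof.* Only the statements on the bucket remain to be shown. Since $\Phi_j=0$ for $j\ge j^*$, a transmission at a time $k\ge j^*M$ requires $d(k)=0$. The plan at time $j^*M$ ends with zero deficit, so $d(j^*M)\le Ng$. Nothing is transmitted while the deficit is positive, so it reaches zero by time $j^*M+N$.

Afterwards, the deficit can leave zero only through a transmission, which raises it to $c-g$. The controller then stays idle until the deficit is zero again, which takes $q-1$ steps. ∎

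**Remark 1.** The weight $\sigma$ trades performance against refill time. Under the hypotheses of the last claim of Lemma 3, the cost bound grows by $O(\sigma)$, while the sectors in Theorems 1 and 2 are reached after $O(\log(1/\sigma))$ steps.

## 4. Reaching the Upper Rim without a Direct Link

If $c>g$, every transmission leaves the bucket below its rim. Convergence of $\beta$ to $b$ thus requires that transmissions stop altogether. We show that this is possible for smooth plants, even if they are open-loop unstable.

### 4.1 Modified Scheme

**Assumption 4.** The point $(0,0)$ is interior to $\mathbb X_{f,p}\times\mathbb U_p$. Near the origin, $f_p$ is continuously differentiable and $V_{f,p}(x_p)\le a\|x_p\|^2$ for some $a>0$.

Let $K:=(n+1)q$. A *terminating sequence* at $x$ is an infinite admissible input sequence with $\gamma(i)=0$ for all $i\ge K$. Its *duration* is $T:=\max\{i+1:\gamma(i)=1\}\le K$. Problem $\hat{\mathbb P}(x)$ minimizes, over plans and terminating sequences together, the cost

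$$\begin{cases}J+\sigma(K+1)&\text{for a plan},\\[2pt] \sum_{i=0}^\infty\ell(i)+\sigma T&\text{for a terminating sequence}.\end{cases}$$

As before, the first $M$ inputs of a minimizer are applied. Charging for the remaining duration is an idea from variable-horizon predictive control (Richards and How, 2006).

The minimum is attained whenever the infimum is finite. Again there are finitely many schedules, and for each one the cost is lower semicontinuous and coercive on a closed set of transmitted values.

### 4.2 Guarantee of Convergence

Let $(A,B)$ be the linearization of $f_p$ at the origin. The linearization of $f_{p,q}$ is then given by $A_q:=A^q$ and $B_q:=\sum_{i=0}^{q-1}A^iB$. The next lemma is a version of the known fact that exponential stabilizability passes to the linearization (cf. Zabczyk, 1989).

**Lemma 4.** Under Assumptions 1, 2 and 4, the pair $(A_q,B_q)$ is stabilizable.

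*Proof.* Assumption 2 gives $\|x_p\|_Q^2+\|k_p(x_p)\|_R^2\le V_{f,p}(x_p)$. Small sublevel sets of $V_{f,p}$ therefore lie in the region where $V_{f,p}(x_p)\le a\|x_p\|^2$. On such a set, the iteration $\xi_{t+1}=f_{p,q}(\xi_t,k_p(\xi_t))$ satisfies

$$V_{f,p}(\xi_{t+1})\le(1-\lambda_{\min}(Q)/a)\,V_{f,p}(\xi_t).$$

Hence there are $C_1>0$ and $\mu\in(0,1)$ with $\|\xi_t\|+\|k_p(\xi_t)\|\le C_1\mu^t\|\xi_0\|$ for all small $\xi_0$.

Suppose that the pair is not stabilizable. By the Hautus test, there is a complex vector $p\ne0$ with $p^*A_q=\lambda p^*$, $p^*B_q=0$ and $|\lambda|\ge1$. Choose a real $\eta$ with $p^*\eta\ne0$, and let $\xi_0=s\eta$. For fixed $t$, differentiability gives $p^*\xi_t=s\lambda^tp^*\eta+o(s)$ as $s\downarrow0$. Therefore $|p^*\eta|\le C_1\mu^t\|p\|\|\eta\|$ for every $t$, which is a contradiction. ∎

We now adapt the Lyapunov–Perron construction of the stable manifold.

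**Lemma 5.** Under Assumptions 1, 2 and 4, there are $C_2>0$ and $\rho\in(0,1)$ with the following property. For every sufficiently small $\xi\in\mathbb R^n$, there is an input $u_p(\cdot)$ that

- is constant on $\mathbb I_{[iq,(i+1)q-1]}$ for each $i\in\mathbb I_{[0,n-1]}$ and vanishes from time $nq$ on, and
- gives $\|(x_p(k),u_p(k))\|\le C_2\rho^k\|\xi\|$ for all $k$ when $x_p(0)=\xi$.

*Proof.* Write $\mathbb R^n=E_s\oplus E_u$, where the $A$-invariant subspaces $E_s$ and $E_u$ belong to the eigenvalues of modulus $<1$ and $\ge1$, respectively. Let $\Pi$ project onto $E_u$ along $E_s$, and let $A_u$ be the restriction of $A$ to $E_u$. Choose $\rho\in(0,1)$ larger than the spectral radius of $A$ on $E_s$. For a sequence $e$, put $|e|_\rho:=\sup_k\rho^{-k}\|e(k)\|$.

Let $|e|_\rho<\infty$, and consider the linear system

$$y(k+1)=Ay(k)+Bv(k)+e(k),\qquad y(0)=\xi,$$

with an input $v$ of the stated piecewise constant form. The $n$ values of $v$ enter $y(nq)$ through the matrix $[A_q^{n-1}B_q\ \cdots\ B_q]$. By Lemma 4, the range of this matrix contains $E_u$. We can therefore choose $v$, as a bounded linear function of $(\xi,e)$, such that

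$$\Pi y(k)=-\sum_{i=0}^\infty A_u^{-i-1}\Pi e(k+i) \tag{9}$$

holds at $k=nq$. Since $v$ vanishes from then on, (9) extends by induction to all $k\ge nq$.

The spectral radius of $A_u^{-1}$ is at most one. Hence the series in (9) converges and is bounded by a constant times $\rho^k|e|_\rho$. The component of $y$ in $E_s$ obeys a linear recursion with spectral radius below $\rho$. We have thus obtained a linear map $\mathcal L:(\xi,e)\mapsto(y,v)$ that satisfies, for some $\Lambda>0$,

$$|\mathcal L(\xi,e)|_\rho\le\Lambda(\|\xi\|+|e|_\rho).$$

The remainder $\varphi(y,v):=f_p(y,v)-Ay-Bv$ vanishes at the origin and has Lipschitz constant at most $1/(2\Lambda)$ on a small ball. For small $\xi$, the map $(y,v)\mapsto\mathcal L(\xi,\varphi(y,v))$ is therefore a contraction of the complete set $\{|(y,v)|_\rho\le2\Lambda\|\xi\|\}$ into itself. Its fixed point is a trajectory of the nonlinear plant and has the required properties with $C_2=2\Lambda$. ∎

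**Theorem 3.** Let Assumptions 1, 2 and 4 hold, and let a plan exist at $x(0)$. Then $\hat{\mathbb P}(x(jM))$ has a finite optimal value for all $j$, and

$$\sum_{k=0}^\infty\ell(k)\le J^0+\sigma(K+1).$$

The closed loop transmits only finitely often. In particular, $\beta(k)=b$ for all large $k$, and $x(k)\to(0,0,b)$.

*Proof.* Let $\hat V_j$ be the optimal value at time $jM$, so that $\hat V_0\le J^0+\sigma(K+1)$. If the minimizer is a plan, its terminal continuation is a candidate at time $(j+1)M$. If it is a terminating sequence of duration $T$, its tail is a candidate of duration $\max\{T-M,0\}$. In both cases, $\hat V_j$ satisfies (5). In the second case, there is an additional decrease of at least $\sigma$ if $T>0$. Summation gives the cost bound, and hence $x_p(k)\to0$ and $u_s(k)\to0$.

At time $jM$, with $j$ large, consider the following candidate. Stay idle for $q-1$ steps, after which $\beta\ge c-g$. Then apply the input of Lemma 5. This takes $n+1$ transmissions, at steps $q-1,2q-1,\dots,K-1$, the last of which sends zero. By (3), the TS is respected.

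As $j\to\infty$, the plant states and inputs of this candidate tend to zero uniformly, and the sum of its stage costs tends to zero. For large $j$, it is thus a terminating sequence with cost below $\sigma(K+1)$, and so it is cheaper than every plan.

Consequently, the minimizer is a terminating sequence for all large $j$. Its duration is positive only finitely often, since each such occasion lowers $\hat V_j\ge0$ by at least $\sigma$. After the last of these occasions nothing is transmitted, and (2) gives the claim on $\beta$. ∎

**Remark 2.** For an unconstrained linear plant, a terminating sequence has finite cost exactly when $u_s(K)=0$ and $x_p(K)\in E_s$. Its cost after time $K$ is then a quadratic form in $x_p(K)$, so each schedule leads to a quadratic program. For nonlinear plants, solving $\hat{\mathbb P}$ requires the infinite-horizon cost of the unforced motion. Theorem 3 is a nominal convergence statement and asserts neither robustness nor Lyapunov stability.

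## 5. Examples

The plants in Sections 5.1 and 5.2 have state $x_p=(z,w)\in\mathbb R^2$, input set $\mathbb U_p=\mathbb R$ and $w(k+1)=u_p(k)$. With $\varepsilon:=4^{-N}/N$, we set

$$Q=\operatorname{diag}(1,\varepsilon),\qquad R=\varepsilon,\qquad V_{f,p}(x_p)=(q+1)z^2+\varepsilon w^2.$$

In both examples, $|k_p(x_p)|=|z|/2$, and holding this input gives $|z(i)|\le|z|/2$ for $i\in\mathbb I_{[1,q]}$. The $q$ stage costs then sum to at most $\varepsilon w^2+(3q+2)z^2/4$, and the next terminal cost is at most $(q+2)z^2/4$. This verifies Assumption 2.

### 5.1 Assumption 3 Cannot Be Dropped

**Proposition 1.** Let $c/g\in\mathbb I$ and $2(c-g)\le\beta(0)\le b$. There are a linear plant with polyhedral constraints and an initial state such that Assumptions 1 and 2 hold, $\mathbb P(x(0))$ is feasible, and every infinite admissible input sequence gives $\beta(k)\le\beta(0)$ for all $k$.

*Proof.* Take

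$$z(k+1)=z(k)/2,\qquad\mathbb X_p=\mathbb X_{f,p}=\{0\le z\le w\le2^{q-1}z\},\qquad k_p(x_p)=z/2.$$

Holding $k_p$ leads to the states $(2^{-i}z,z/2)$, $i\in\mathbb I_{[1,q]}$. These lie in $\mathbb X_p$, so Assumption 1 holds.

Let $z(0)=w(0)=1$ and $u_s(0)=0$. Transmitting $k_p$ every $q$ steps keeps $\beta\ge c-g$ and hence $x\in\mathbb X_f''$. Thus $\mathbb P(x(0))$ is feasible.

The state constraint forces $2^{-k-1}\le u_p(k)\le2^{q-k-2}$. It follows that $\gamma(0)=1$ and that $u_p(k+q)<u_p(k)$ for all $k$. At least $\lceil k/q\rceil$ transmissions therefore occur before time $k$. Since $c=qg$,

$$\beta(k)\le\beta(0)+kg-\lceil k/q\rceil c\le\beta(0).\qquad∎$$

For $b>\beta(0)+Ng$, no controller achieves (1) in this example. The conjecture is thus false under Assumptions 1 and 2 alone.

### 5.2 Sharpness of the Sectors

Consider the globally Lipschitz plant

$$z(k+1)=\max\big\{|z(k)|/2,\ |z(k)|-|u_p(k)-w(k)|\big\},\qquad\mathbb X_p=\mathbb X_{f,p}=\mathbb R^2. \tag{10}$$

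Let $k_p(x_p)=-|z|/2$ if $w\ge0$, and $k_p(x_p)=|z|/2$ otherwise. Transmitting this value halves $|z|$, and Assumptions 1, 2 and 3(b) hold.

**Proposition 2.** Consider (10) with $z(0)>0$ and $w(0)=u_s(0)=0$.

1. Every admissible input sequence with $x_p(k)\to0$ gives $\beta(k)\le b-c+g$ infinitely often.
2. Let $b\ge Ng$, and suppose that $c/g\in\mathbb I$ or $(N-M)g\ge c$. Let $d(0)=(N-M)g$ and $(N+q+1)z(0)^2<\sigma$. Then the closed loop with $\Phi=\Phi_T$ attains each bound in (8) infinitely often. Moreover, $\beta(k)<b-(N-M)g+c$ for all $k$.

*Proof.* We have $w(k)=u_s(k)$ for all $k$. Hence $z$ stays positive, is unchanged in an idle step, and is at most halved by a transmission. Convergence therefore requires infinitely many transmissions, and each of them leaves at most $b-c+g$ tokens. This proves the first claim.

For the second claim, the idle plan at time $0$ has zero penalty and plant cost $(N+q+1)z(0)^2<\sigma$. By (5), $\Phi_j=0$ for all $j$. We show by induction that

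$$d(jM)=(N-M)g-e_j,\qquad e_j:=jMg\bmod c. \tag{11}$$

The hypotheses on the parameters make the right-hand side nonnegative, and (11) holds for $j=0$.

Suppose that (11) holds for $j$, and write $\bar z:=z(jM)$. A plan with zero final deficit contains at most

$$\nu:=\lfloor(Mg+e_j)/c\rfloor\in\mathbb I_{[1,M]}$$

transmissions. Consider the *burst* that transmits $k_p$ at steps $0,\dots,\nu-1$ and is idle afterwards. Its deficit peaks at step $\nu$, with the value

$$d(jM)+\nu(c-g)\le(N-\nu)g\le b.$$

The burst is therefore a plan with zero final deficit. It yields $z(i)=2^{-\min\{i,\nu\}}\bar z$. Its inputs and its states $w(1),\dots,w(N)$ contribute at most $2N\varepsilon\bar z^2/4=4^{-N}\bar z^2/2$ to $J$.

Now take a plan with zero final deficit and a different schedule. It has the same $w(0)$, and $z(i)\ge2^{-\min\{i,\nu\}}\bar z$ for all $i$. It transmits at most $\nu-1$ times before step $\nu$, so $z(\nu)\ge2^{1-\nu}\bar z$. Its cost terms in $z$ thus exceed those of the burst by at least $3\cdot4^{-\nu}\bar z^2>4^{-N}\bar z^2/2$. Every minimizer therefore uses the burst schedule. Since $Mg+e_j-\nu c=e_{j+1}$, this proves (11) for $j+1$.

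Whenever $c$ divides $j$, we have $e_j=0$, so the first bound in (8) is attained. For the second bound, consider the peak deficit between times $jM$ and $(j+1)M$.

- If $e_j=0$, the peak is $(N-M)g+\lfloor Mg/c\rfloor(c-g)$.
- If $e_{j+1}=0$, then $\nu c=Mg+e_j$ and $\nu=\lceil Mg/c\rceil$, so the peak is $(N-\lceil Mg/c\rceil)g$.

Both cases occur infinitely often, and the larger of the two peaks equals $(N-M)g+\Delta$. Finally, between two activations the deficit first rises and then falls. By (11), it always exceeds $(N-M)g-c$. ∎

The first claim shows that no controller can improve the level in Theorem 2 under its assumptions. The second separates the two penalties. For $b=Ng$, the penalty $\Phi_T$ leaves fewer than $Mg+c$ tokens in the bucket forever, however large $b$ is. With the same plant, horizon and initial state, $\Phi_L$ eventually keeps at least $b-c+g$.

**Remark 3.** For $c>g$, the plant (10) also shows that Lipschitz continuity cannot replace differentiability in Theorem 3.

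Nor can the quadratic bound on $V_{f,p}$ be omitted. The scalar plant $f_p=(1-u_p)x_p$ with $\mathbb X_p=\mathbb X_{f,p}=\mathbb U_p=[-\frac12,\frac12]$ and $Q=R=1$ satisfies Assumptions 1 and 2 with $k_p=|x_p|$ and $V_{f,p}=2q|x_p|$. If it receives finitely many transmissions and $u_s\to0$, then $u_p$ is eventually zero. From any $x_p(0)\ne0$, the state is then eventually constant and nonzero.

### 5.3 Comparison of the Guarantees

Jaumann et al. (2019) consider an unconstrained linearized batch reactor with a quadratic terminal cost, $b=22$, $g=3$ and $c=8$. It satisfies Assumptions 1, 2, 3(b) and 4. This remains true for $c=9$, since $q=3$ in both cases. The table lists the eventual lower bounds on $\beta(k)$ for $M=3$. The entries are evaluations of the theorems, not simulation results.

| $c$ | $N$ | Bound (1) | Theorem 1 | Theorem 2 | Theorem 3 |
|---|---|---|---|---|---|
| 8 | 3 | 13 | 17 | 17 | 22 |
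| 8 | 7 | 1 | 5 | 17 | 22 |
| 8 | 9 | 0 | 0 | 17 | 22 |
| 9 | 3 | not applicable | 16 | 16 | 22 |
| 9 | 7 | not applicable | 4 | 16 | 22 |

The trajectory that they report for $c=8$ and $N=3$ settles into the cycle $22,17,20$, and so attains the bound of Theorem 1.

## 6. Summary and Outlook

Under the standard terminal conditions, the terminal penalty of Jaumann et al. (2019) brings the bucket into the sector (8) for every ratio $c/g$, provided that the origin is interior to the plant's terminal region. For integer ratios, this condition cannot simply be dropped. If the ratio is non-integer or the interior condition holds, the penalty $\Phi_L$ guarantees the level $b-c+g$ for every $N\ge M$, which is optimal for the class of plants considered. Under the smoothness, growth and interior conditions of Assumption 4, a modified scheme keeps the bucket exactly full after a finite time, without a direct link.

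All of these results concern the undisturbed plant. A natural next step is to combine $\Phi_L$ with tube-based rollout control and to determine which token reserve can be guaranteed under persistent disturbances.
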